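# Strategic Conformal Prediction with Optimal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

People who receive a prediction set may alter their covariates in response to the predictor that produces it. Csillag, Struchiner and Goedert guarantee coverage under alterations fixed before calibration. We extend their theorem to individuals who respond to the calibrated predictor itself, with private preferences and with private costs that have a known lower bound. Coverage remains $1-\alpha$ in finite samples under exchangeability. The method uses one uniform random number, drawn after the individual reports.

For metric costs, our sets are always contained in theirs, and a fitted version approaches the smallest valid size at the minimax rate, up to a logarithm in dimension two. In regression with cost $(\|x-x'\|/r)^q$, the least possible excess length has order $r^{2q/(2q-1)}$, and our method attains it. Every deterministic predictor, and every predictor robust to the whole ball of radius $r$, pays at least order $r$.

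## 1 Introduction

A published predictor gives the people it evaluates a reason to change what it sees. This is the subject of strategic classification (Hardt et al., 2016) and performative prediction (Perdomo et al., 2020).

Csillag, Struchiner and Goedert (2025), henceforth CSG, brought conformal prediction to this setting. Their main result, Theorem 2.1, gives coverage simultaneously over a family $\mathcal D$ of alterations, by calibrating on the worst score in the family. The alterations may not depend on the calibrated threshold. To accommodate those that do, CSG put the responses to all thresholds into $\mathcal D$.

Later work treats this feedback in other ways. Li et al. (2025) and Mahrous and Di Pietro (2026) use repeated deployments and a bound on the sensitivity of the population, an assumption not comparable with ours. Non-monotone risk control (Angelopoulos, 2026; Aldirawi et al., 2026; Prinster et al., 2026) can select a threshold, with a correction depending on stability or grid size. Applied to threshold sets, these methods all deploy a deterministic predictor. Robust conformal prediction (Gendler et al., 2022; Zargarbashi et al., 2025) may randomize, but it protects against every move in a ball, whether or not the move is worth its cost.

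We show that both kinds of predictor are larger than necessary by an unbounded factor, and we construct predictors of optimal size. Our contributions are:

1. A coverage theorem that contains that of CSG and allows responses to the calibrated predictor (Theorem 2.1). For metric costs, its sets lie inside those of CSG for every sample (Theorem 2.2).
2. The sharp price of strategic behavior in regression: order $r^2$ for linear costs and $r^{4/3}$ for quadratic costs, against at least order $r$ for the two kinds of predictor above (Theorem 2.5).
3. For metric costs, a formula for the smallest size of any valid procedure, and a distribution-free method that approaches it, with a minimax lower bound (Theorems 2.3 and 2.6).

The idea that randomization can make manipulation unprofitable is not ours. Braverman and Garg (2020) prove that Lipschitz acceptance probabilities maximize accuracy net of manipulation costs in one-dimensional binary classification with a known distribution. We borrow their tie-breaking convention and their cost transform. Perez-Richet and Skreta (2022) study falsification-proof tests. Conformal calibration with one noise draw per point appears in Zargarbashi et al. (2025), and balls of random radius are a classical tool in metric partitioning (Calinescu et al., 2005).

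## 2 Framework and Method

Let $Z_i=(X_i,Y_i)\in\mathcal Z=\mathcal X\times\mathcal Y$, $i=1,\dots,n$, be calibration data, and let $Z^{\rm test}$ be a test point. Fix $\alpha\in(0,1)$ and put $k=\lceil(1-\alpha)(n+1)\rceil$. The *conformal threshold* of $S_1,\dots,S_n$ is the $k$-th smallest of $S_1,\dots,S_n,+\infty$. All functions, suprema and selections are assumed measurable.

Let $\mathcal D$ be a nonempty family of possibly stochastic maps $\mathcal Z\to\mathcal Z$, fixed before calibration. Their randomness is drawn independently for each individual. Write $K=\{\Delta(Z):\Delta\in\mathcal D\}$. Given a score $s:\mathcal Z\to\mathbb R$, CSG output
$$C_t(x)=\{y:s(x,y)\le t\}$$
at the conformal threshold $t^{\rm strat}_\alpha$ of the scores $\sup_{K_i}s$. Their maps leave $Y$ unchanged.

We let each individual follow the alteration by a paid move, chosen with full knowledge of the deployed predictor. A *predictor* is a public map $C:\mathcal X\times(0,1)\to2^{\mathcal Y}$. An individual who reports $x$ receives $C(x,U)$, where $U$ is uniform and drawn after the report. The predictor is *deterministic* if it ignores $U$.

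A *stake* is a function $u:2^{\mathcal Y}\to[0,1]$ that is increasing or decreasing under inclusion. The motive considered by CSG, excluding a region $\Omega$, is the stake $u(T)=\mathbf 1[T\cap\Omega=\emptyset]$.

Let $c:\mathcal X^2\to[0,\infty]$ be a cost with $c(x,x)=0$. A move from $x$ to $x'$ is *profitable* if, for some stake $u$,
$$\mathbb E\,u(C(x',U))-\mathbb E\,u(C(x,U))>c(x,x').$$
Let $\mathcal R_C(x)$ consist of $x$ and all profitable destinations. Anyone with any stake and any cost at least $c$, who moves only for a strict gain, reports a point of $\mathcal R_C(x)$.

A procedure that produces a predictor $\hat C$ from data is *valid* if
$$\mathbb P\big[\forall(x,y)\in K^{\rm test},\ \forall x'\in\mathcal R_{\hat C}(x):\ y\in\hat C(x',U^{\rm test})\big]\ge1-\alpha.\tag{1}$$
The moves quantified in (1) depend on the calibration data.

To achieve (1), choose a pseudometric $\rho$ on $\mathcal X$, with the value $\infty$ allowed. A randomized score $\sigma$ is *$\rho$-compatible* if
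$$\sigma(x,y,v)\le\sigma(x',y,v')\quad\text{whenever }v'\ge v+\rho(x,x').$$
Define
$$N(x)=\{x\}\cup\{x':c(x,x')<\min(\rho(x,x'),1)\}.$$
Draw independent uniforms $U_1,\dots,U_n$, and let $\hat t$ be the conformal threshold of
$$S_i=\sup_{(x,y)\in K_i}\ \sup_{x'\in N(x)}\sigma(x',y,U_i).$$
Our predictor is
$$\hat C(x,v)=\{y:\sigma(x,y,v)\le\hat t\}.\tag{2}$$

**Theorem 2.1.** *Let $Z_1,\dots,Z_n,Z^{\rm test}$ be exchangeable. For every $\mathcal D$, every cost $c$ and every $\rho$-compatible score:*

1. *The predictor (2) is valid.*
2. *If $\rho\le c$, no move is profitable, whatever the calibration sample. If also the $n+1$ scores are almost surely distinct, the probability in (1) equals $k/(n+1)$.*
3. *For i.i.d. data and $k\le n$, the probability in (1) conditional on $\hat t$ stochastically dominates $\mathrm{Beta}(k,n+1-k)$.*

The theorem of CSG is the case $c=\rho=\infty$ off the diagonal and $\sigma=s$. If $c$ is a metric and indifferent individuals might move, taking $\rho=(1-\eta)c$ for any $\eta\in(0,1)$ makes every move a strict loss.

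### 2.1 Construction of the $\sigma$

#### 2.1.1 From an existing conformity score

Any score $s$ yields the *random-radius score*
$$\sigma(x,y,v)=s_v(x,y):=\sup\{s(x',y):\rho(x,x')<v\}.\tag{3}$$
It is compatible by the triangle inequality.

To protect against the same population, the method of CSG pools the responses to all thresholds. Its $t^{\rm strat}_\alpha$ is then the conformal threshold of
$$S_i^{\rm pool}=\sup\{s(x',y):(x,y)\in K_i,\ t\in\mathbb R,\ x'\in\mathcal R_{C_t}(x)\}.$$

**Theorem 2.2.** *Let $c$ be a pseudometric, and use (3) with $\rho=c$. For every sample, every $x$ and every $v$,*
$$\hat C(x,v)\subseteq C_{t^{\rm strat}_\alpha}(x).$$

In effect, CSG calibrate with radius $1$ and predict with radius $0$. We use a uniform radius at both stages, and each of the two changes can only shrink the set.

#### 2.1.2 From inclusion probabilities

Let $c$ be a pseudometric. Let $\mathcal F$ be the class of $p:\mathcal Z\to[0,1]$ with $|p(x,y)-p(x',y)|\le c(x,x')$. For $p\in\mathcal F$, the score $v-p(x,y)$ is $c$-compatible. At threshold zero it gives the predictor $C^p(x,v)=\{y:v\le p(x,y)\}$.

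Fix a $\sigma$-finite measure $\nu$ on $\mathcal Y$. The *size* of a procedure is $\mathbb E\,\nu(\hat C(X^{\rm test},U^{\rm test}))$. As in the tightness results of CSG, it is measured at the unaltered covariates. Define
$$\mathrm{size}(p)=\mathbb E\int p(X,y)\,\nu(dy),\qquad \mathrm{cov}(p)=\mathbb E\inf_Kp,$$
$$\mathrm{OPT}=\inf\{\mathrm{size}(p):p\in\mathcal F,\ \mathrm{cov}(p)\ge1-\alpha\}.$$

**Theorem 2.3.** *Let $c$ be a pseudometric and let the data be i.i.d. For every predictor $C$ there is $p\in\mathcal F$, depending only on $C$ and $c$, such that:*

1. *$p(x,y)\le\mathbb P[y\in C(x,U)]$ for all $x,y$;*
2. *$C^p$ has coverage $\mathrm{cov}(p)$ in the sense of (1), and this is at least the coverage of $C$.*

*The infimum of the size over all valid procedures, including those that know the distribution, is $\mathrm{OPT}$.*

Thus nothing is lost by removing every incentive to move, and the search over all predictors reduces to a convex program.

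### 2.2 Extension to a Known Target

Suppose everyone is known to have the stake $\mathbf 1[T\cap\Omega=\emptyset]$ for one fixed $\Omega$. CSG can then pool over fewer responses, but their sets can still be improved.

Let $\mathcal D=\{\mathrm{id}\}$, let $c$ be a pseudometric, and suppose $m(x)=\min_{y\in\Omega}s(x,y)$ is attained. Let $\Delta_t^\star$ be any response to $C_t$ that stays at $x$ when $m(x)>t$, and otherwise reaches $\{m>t\}$ whenever this can be done at cost below $1$. Put $m_v(x)=\sup\{m(x'):c(x,x')<v\}$ and
$$\sigma^\Omega(x,y,v)=\begin{cases}\max\{s(x,y),m_v(x)\},&y\in\Omega,\\ s(x,y),&y\notin\Omega.\end{cases}$$

**Proposition 2.4.** *Use (2) with $\sigma^\Omega$ and $S_i=\sigma^\Omega(X_i,Y_i,U_i)$. No move is profitable for this stake, and coverage is at least $1-\alpha$ under exchangeability. Every set is contained in the one CSG obtain from $\{\Delta_t^\star:t\in\mathbb R\}$.*

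### 2.3 Optimality under Modeling Assumptions

#### 2.3.1 Tightness of the intervals

Let $\mathcal X=\mathbb R^d$, $\mathcal Y=\mathbb R$ and $\mathcal D=\{\mathrm{id}\}$, and let $\nu$ be Lebesgue measure. The data are i.i.d. with $Y=\mu(X)+\epsilon$. We assume:

- **(A)** The noise $\epsilon$ is independent of $X$ and has a finite fourth moment. Its density $f$ is even, Lipschitz and nonincreasing on $[0,\infty)$. At the point $z$ with $\mathbb P[|\epsilon|\le z]=1-\alpha$, it has a derivative $f'(z)<0$.
- **(B)** The function $\mu$ is $1$-Lipschitz. On some open box, the law of $X$ has density bounded away from zero, and $\mu$ increases in the first coordinate at rate at least $\lambda>0$.

Without strategic behavior the smallest valid size is $2z$. The *excess* of a procedure is its size minus $2z$. We take
$$c(x,x')=(\|x-x'\|/r)^q,\qquad q\ge1,$$
so that $r$ bounds the distance anyone would pay to move.

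**Theorem 2.5.** *Under (A) and (B) there are $A,r_0>0$, independent of $r$ and $n$, such that the following hold for $r\le r_0$ and $n\ge1/\alpha$.*

1. *Use (3) with $s(x,y)=|y-\mu(x)|$ and $\rho(x,x')=\|x-x'\|/r^{q/(2q-1)}$. The resulting valid procedure has excess at most $A\,(r^{2q/(2q-1)}+1/n)$.*
2. *Every valid procedure has excess at least $r^{2q/(2q-1)}/A$.*
3. *Every valid procedure that deploys a deterministic predictor has excess at least $r/A$. So does every procedure whose inclusion probabilities $\hat p(x,y)=\mathbb P_U[y\in\hat C(x,U)]$ satisfy*
$$\mathbb E\inf_{\|x'-X^{\rm test}\|<r}\hat p(x',Y^{\rm test})\ge1-\alpha.\tag{4}$$

The lower bounds apply even to procedures that know the distribution. Part 3 covers CSG with any score, and every other valid rule for choosing their threshold. It also covers adversarially robust conformal prediction at radius $r$, whose guarantee is (4) or stronger.

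#### 2.3.2 When the score is learned

Let $\mathcal X=[0,1]^d$ and $c(x,x')=\|x-x'\|/r$. Let $\mathcal Y$ have $M$ elements, with $\nu$ the counting measure. Split $2n$ i.i.d. points into two halves, where $n\ge2$.

On the first half, choose $\hat p\in\mathcal F$ to minimize the empirical version of $\mathrm{size}$, subject to the empirical version of $\mathrm{cov}$ being at least $1-\alpha$. A minimizer exists because $\mathcal F$ is compact in the supremum norm. For finite $\mathcal D$, it is found by a linear program with Lipschitz constraints, as in Dwork et al. (2012), followed by Lipschitz extension. On the second half, calibrate the score $v-\hat p(x,y)$ with $\rho=c$.

**Theorem 2.6.** *For every distribution and every $\mathcal D$, this procedure is valid and has size at most*
$$\mathrm{OPT}+A\cdot\begin{cases}n^{-1/2},&d=1,\\ n^{-1/2}\log n,&d=2,\\ n^{-1/d},&d\ge3,\end{cases}$$
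*where $A$ depends only on $d,r,M,\alpha$. Conversely, let $M=2$ and $\mathcal D=\{\mathrm{id}\}$. Any procedure that uses $2n$ points and is valid for all distributions has size at least $\mathrm{OPT}+n^{-1/\max(d,2)}/A$ for some distribution.*

## 3 An Exactly Solvable Example

The gain can also be large in the total size. Let $\mathcal X=\mathcal Y=(\mathbb R/\mathbb Z)^d$, with $X$ uniform, $Y=X$ and $\mathcal D=\{\mathrm{id}\}$. Take $s(x,y)=\|x-y\|$ and $\rho=c=\|x-x'\|/r$, with $r\le1/4$ and $n\ge1/\alpha$. Let $V$ be the volume of a ball of radius $r$.

**Baselines.** Every pooled score equals $r$, so the sets of CSG have volume $V$. For any inclusion probabilities $p$,
$$\int p(x,y)\,dx\ge V\inf_{\|x-y\|<r}p(x,y).$$
Hence (4) forces size at least $(1-\alpha)V$. By Lemma A.3 below, so does validity of a deterministic predictor.

**Our method.** Here $S_i=rU_i$, so $\hat t=rB$ with $B\sim\mathrm{Beta}(k,n+1-k)$. The set $\hat C(x,v)$ has volume $V(B-v)_+^d$. The size is therefore $V\,\mathbb EB^{d+1}/(d+1)$, which tends to $V(1-\alpha)^{d+1}/(d+1)$.

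**The optimum.** Any $p\in\mathcal F$ satisfies $p(x,y)\ge(p(y,y)-\|x-y\|/r)_+$. Integration gives $\mathrm{size}(p)\ge V\,\mathbb E\,p(Y,Y)^{d+1}/(d+1)$. By Jensen's inequality and Theorem 2.3, our limiting size is exactly $\mathrm{OPT}$.

The limiting improvement over every baseline is a factor of at least $(d+1)(1-\alpha)^{-d}$. For $\alpha=0.1$, the limiting sizes in units of $V$ are:

| Method | $d=1$ | $d=5$ | $d=20$ |
|---|---|---|---|
| CSG | 1 | 1 | 1 |
| Any deterministic or ball-robust method | ≥ 0.9 | ≥ 0.9 | ≥ 0.9 |
| Ours, equal to the optimum | 0.405 | 0.089 | 0.0052 |

## 4 Conclusion

The guarantee of CSG extends to responses to the calibrated predictor at the same coverage level. For metric costs the extension comes with smaller sets, and it is optimal in the senses of Theorems 2.3, 2.5 and 2.6.

The gain requires a correct lower bound on the cost, and a random draw that individuals can neither foresee nor repeat. Part 3 of Theorem 2.5 shows that some hidden randomness is necessary. The random-radius score also needs a supremum over a ball at prediction time. We have not evaluated the method on real data, and for non-metric costs we determine only the order of the optimal excess.

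## A Proofs

The first lemma is standard (Vovk, 2012; Angelopoulos et al., 2024).

**Lemma A.1.** *For exchangeable scores and their conformal threshold $\hat t$,*
$$\mathbb P[S^{\rm test}<\hat t]\le\frac k{n+1}\le\mathbb P[S^{\rm test}\le\hat t],$$
*with equality on the right if the scores are almost surely distinct. If they are i.i.d. with distribution function $G$ and $k\le n$, then $G(\hat t)$ stochastically dominates $B\sim\mathrm{Beta}(k,n+1-k)$. It has that law when $G$ is continuous.*

The mean and variance of $B$ give
$$\mathbb E(B-1+\alpha)^2\le\frac1{(n+1)^2}+\frac1{4(n+2)}\le\frac1n.\tag{5}$$

**Lemma A.2.** *Let $\sigma$ be $\rho$-compatible and $C(x,v)=\{y:\sigma(x,y,v)\le t\}$. For every $t$ and every stake $u$,*
$$\mathbb E\,u(C(x',U))-\mathbb E\,u(C(x,U))\le\min(\rho(x,x'),1).$$

*Proof.* We may assume $\delta=\rho(x,x')<1$. Compatibility gives $C(x',v+\delta)\subseteq C(x,v)$ for $0<v<1-\delta$. If $u$ is increasing, then
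$$\int_0^1u(C(x',v))\,dv\le\delta+\int_0^{1-\delta}u(C(x',v+\delta))\,dv\le\delta+\int_0^1u(C(x,v))\,dv.$$
If $u$ is decreasing, apply this to $1-u$ with $x$ and $x'$ exchanged. ∎

**Proof of Theorem 2.1.** Lemma A.2 holds for all $t$, so $\mathcal R_{\hat C}(x)\subseteq N(x)$ for every calibration sample. Define $S^{\rm test}$ in the same way as $S_i$. The event in (1) then contains $\{S^{\rm test}\le\hat t\}$. Since $N$ does not depend on the data, the $n+1$ scores are exchangeable, and they are i.i.d. when the data are. If $\rho\le c$, then $N(x)=\{x\}$ and the two events coincide. All three claims follow from Lemma A.1. ∎

**Proof of Theorem 2.2.** Let $(x,y)\in K_i$ and $c(x,x')<1$. If $s(x',y)\le s(x,y)$, then $s(x',y)\le S_i^{\rm pool}$. Otherwise take $t=s(x,y)$ and $u(T)=\mathbf 1[y\notin T]$. The move to $x'$ gains $1$, so $x'\in\mathcal R_{C_t}(x)$, and again $s(x',y)\le S_i^{\rm pool}$.

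Since $U_i<1$ and $N(x)=\{x\}$, we get $S_i\le S_i^{\rm pool}$, and hence $\hat t\le t_\alpha^{\rm strat}$. Any $y\in\hat C(x,v)$ now satisfies $s(x,y)\le s_v(x,y)\le\hat t\le t_\alpha^{\rm strat}$. ∎

Our lower bounds rest on the next lemma.

**Lemma A.3.** *Let $c$ be any cost and $C$ a fixed predictor. Put*
$$p(x,y)=\mathbb P[y\in C(x,U)],\qquad p^c(x,y)=\inf_{x'}\{p(x',y)+c(x,x')\}.$$
*The coverage of $C$ in (1) is at most $\mathbb E\inf_Kp^c$. If $C$ is deterministic, it is at most $\mathbb E\inf_{(x,y)\in K}\inf_{x':c(x,x')<1}p(x',y)$.*

*Proof.* Let $p_-(x,y)=\inf\{p(x',y):x'\in\mathcal R_C(x)\}$. Given $K$, the event in (1) has probability at most $\inf_Kp_-$.

Fix $x,x',y$. If $p(x,y)-p(x',y)>c(x,x')$, the move is profitable for the stake $\mathbf 1[y\notin T]$, so $p_-(x,y)\le p(x',y)$. Otherwise $p_-(x,y)\le p(x,y)\le p(x',y)+c(x,x')$. Thus $p_-\le p^c$.

If $p$ takes only the values $0$ and $1$ and $c(x,x')<1$, the second case forces $p(x,y)\le p(x',y)$. Both cases then give $p_-(x,y)\le p(x',y)$. ∎

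**Proof of Theorem 2.3.** For $p\in\mathcal F$, Lemma A.2 shows that $C^p$ has no profitable moves. Its coverage event is $\{U\le\inf_Kp\}$, which has probability $\mathrm{cov}(p)$. Valid predictors therefore come arbitrarily close to $\mathrm{OPT}$.

Given $C$, the function $p^c$ of Lemma A.3 is nonnegative and at most the inclusion probability of $C$. It lies in $\mathcal F$ by the triangle inequality, and the lemma gives the comparison of coverages.

Finally, take a valid procedure, form this function $\hat p^c$ from its output, and let $\bar p=\mathbb E\hat p^c\in\mathcal F$. For each fixed $K$ we have $\inf_K\bar p\ge\mathbb E\inf_K\hat p^c$. The test individual is independent of the output, so $\mathrm{cov}(\bar p)\ge1-\alpha$. By Tonelli's theorem the procedure has size at least $\mathrm{size}(\bar p)\ge\mathrm{OPT}$. ∎

**Proof of Proposition 2.4.** Since $m_v\ge m$ and $m$ is attained, $\min_{y\in\Omega}\sigma^\Omega(x,y,v)=m_v(x)$. So $\hat C(x,v)$ misses $\Omega$ exactly when $m_v(x)>\hat t$. Apply Lemma A.2 to the compatible score $(x,y,v)\mapsto m_v(x)$ and the stake $\mathbf 1[T=\emptyset]$. It shows that no move is profitable, and Lemma A.1 then gives coverage.

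Let $S_i^\star=\sup_ts(\Delta_t^\star(X_i),Y_i)$. Taking $t<m(X_i)$ shows that $S_i^\star\ge s(X_i,Y_i)$. If $Y_i\in\Omega$ and $t<m_{U_i}(X_i)$, then $\{m>t\}$ is reachable at cost below $1$, so
$$s(\Delta_t^\star(X_i),Y_i)\ge m(\Delta_t^\star(X_i))>t.$$
Hence $S_i\le S_i^\star$. Since $\sigma^\Omega\ge s$, containment follows as in Theorem 2.2. ∎

**Proof of Theorem 2.5, part 1.** Take $r\le1$ and put $w=r^{q/(2q-1)}\le1$. A point of $N(x)$ at distance $\delta>0$ from $x$ satisfies $(\delta/r)^q<\delta/w$, that is, $\delta^{q-1}<w^{2q-2}$. This is impossible for $q=1$ and means $\delta<w^2$ for $q>1$.

Let $\mu(X)+a_+$ and $\mu(X)-a_-$ be the supremum and infimum of $\mu$ on the open ball of radius $wU$ about $X$. Then $a_\pm\in[0,w]$ and
$$s_U(X,Y)=\max(a_+-\epsilon,\ a_-+\epsilon).$$
Translating the ball shows that $s_v(\cdot,y)$ is $1$-Lipschitz. Hence every score satisfies
$$|\epsilon|\le S\le s_U(X,Y)+w^2\le|\epsilon|+w+w^2.\tag{6}$$
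Let $t_0$ be the conformal threshold of the $|\epsilon_i|$. It is finite because $n\ge1/\alpha$. By (6), $t_0\le\hat t\le t_0+w+w^2$. At the test point, put
$$e_\pm=\hat t-w^2-a_\pm-z,\qquad R=|t_0-z|+2w.$$
Then $|e_\pm|\le R$, and $(e_+,e_-)$ is independent of the test noise.

By (6), the event $-z-e_+<\epsilon<z+e_-$ implies $S^{\rm test}<\hat t$. Let $F$ be the distribution function of $\epsilon$ and $L$ the Lipschitz constant of $f$. Lemma A.1 and Taylor's theorem give
$$\frac k{n+1}\ge\mathbb E[F(z+e_+)+F(z+e_-)-1]\ge1-\alpha+f(z)\,\mathbb E[e_++e_-]-L\,\mathbb ER^2.$$
We have $f(z)>0$, since $f$ is nonincreasing and has mass beyond $z$. Therefore $\mathbb E[e_++e_-]\le(1/n+L\,\mathbb ER^2)/f(z)$.

The predicted interval has length $\max(\ell,0)$, where
$$\ell=2\hat t-a_+-a_-=2z+2w^2+e_++e_-.$$
Here $|\ell-2z|\le3R$, and $\max(\ell,0)\le\ell+(\ell-2z)^2/(2z)$ for every real $\ell$. The excess is thus at most a constant times $w^2+1/n+\mathbb E(t_0-z)^2$.

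It remains to bound the last term. Let $G$ be the distribution function of $|\epsilon|$, and choose $\eta>0$ with $G'=2f\ge f(z)$ on $[0,z+\eta]$. By (5),
$$\mathbb E[(t_0-z)^2;\ t_0\le z+\eta]\le\frac1{nf(z)^2}.$$
Since $G(z+\eta)>1-\alpha$, Hoeffding's inequality makes $\mathbb P[t_0>z+\eta]$ exponentially small in $n$. Also $\mathbb Et_0^4\le n\,\mathbb E\epsilon^4$. By Cauchy–Schwarz, this event contributes $O(1/n)$ as well. ∎

The remaining parts use a one-dimensional inequality. It expresses that a gradual change in inclusion probability wastes size, while an abrupt one invites moves.

**Lemma A.4.** *Let $0<\omega\le\min(1,h/4)$ and $\kappa\ge0$. Let $0\le g_-\le g\le1$ on $[-h,h]$, with $g_-(\tau)\le g(\tau+\omega^2)+\kappa$ for $|\tau|\le3\omega$. Then*
$$\Phi:=\int_{-h}^h\Big(|\tau|\,\big|g(\tau)-\mathbf 1[\tau\le0]\big|+g(\tau)-g_-(\tau)\Big)d\tau\ \ge\ \omega^2-5\omega\kappa.$$

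*Proof.* Let $\psi$ equal $1$ on $[-2\omega,2\omega]$, vanish outside $[-3\omega,3\omega]$, and be linear in between. Then $\int\psi=5\omega$.

Put $\chi(\tau)=\psi(\tau)-\psi(\tau-\omega^2)$. This function is supported in $[-h,h]$, vanishes for $|\tau|\le\omega$, and is bounded by $\omega$ in absolute value. Hence $|\chi(\tau)|\le|\tau|$. Also $\int_{-\infty}^0\chi=\int_{-\omega^2}^0\psi=\omega^2$. Therefore
$$\begin{aligned}\int(g-g_-)&\ge\int\psi(\tau)\big(g(\tau)-g(\tau+\omega^2)-\kappa\big)\,d\tau=\int g\chi-5\omega\kappa\\&\ge\omega^2-\int|\tau|\,\big|g(\tau)-\mathbf 1[\tau\le0]\big|\,d\tau-5\omega\kappa.\qquad∎\end{aligned}$$

**Proof of Theorem 2.5, parts 2 and 3.** We may assume that the size is finite. Condition on the deployed predictor, and let $p$ be its inclusion probability. For part 2 put $p_-=p^c$. For part 3 put $p_-(x,y)=\inf_{\|x'-x\|<r}p(x',y)$. By Lemma A.3 or by (4), the average of $\mathbb E\,p_-(X,Y)$ over the deployed predictor is at least $1-\alpha$. It therefore suffices to bound
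$$J=\mathrm{size}(p)-2z-\frac{\mathbb E\,p_-(X,Y)-(1-\alpha)}{f(z)}$$
from below, uniformly in $p$.

Write $\phi=f(y-\mu(x))/f(z)$ and $p_0=\mathbf 1[|y-\mu(x)|\le z]$. Then
$$J=\iint\big[(p-p_0)(1-\phi)+(p-p_-)\phi\big]\,dy\,P_X(dx).$$
Both summands are nonnegative, since $\phi\ge1$ where $p_0=1$ and $\phi\le1$ elsewhere. We may thus restrict the domain of integration.

Choose $h\in(0,z]$ so small that, for $|e|\le h$,
$$f(z+e)\ge f(z)/2,\qquad|f(z+e)-f(z)|\ge|f'(z)||e|/2.$$
Decrease $h$ until the box in (B) contains a box $I\times Q$, with $I$ a closed interval of length $4h$. The factor $Q$ is absent when $d=1$.

For $\xi\in Q$, consider the outcomes $y=\mu(x_0,\xi)-z$ with $x_0$ in the middle half of $I$. They fill an interval of length at least $2\lambda h$. Fix such $\xi$ and $y$, and let $x=(x_0+\tau,\xi)$ with $|\tau|\le h$. Then $\mu(x)-y=z+e$, where $e$ has the sign of $\tau$ and $\lambda|\tau|\le|e|\le|\tau|$. Along this segment,
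$$p_0=\mathbf 1[\tau\le0],\qquad\phi\ge\tfrac12,\qquad|1-\phi|\ge\frac{\lambda|f'(z)|}{2f(z)}|\tau|.$$
Let $g$ and $g_-$ be the restrictions of $p$ and $p_-$ to the segment. By Tonelli's theorem and the lower bound on the density of $X$, we have $J\ge b\inf_{\xi,y}\Phi$ for a constant $b>0$ independent of $p$ and $r$.

Take $r$ small enough for Lemma A.4 to apply to the following choices. For part 2, use $\omega=r^{q/(2q-1)}/10$ and $\kappa=(\omega^2/r)^q$. Then $5\omega\kappa=5\omega^2\,10^{1-2q}\le\omega^2/2$, so $\Phi\ge r^{2q/(2q-1)}/200$. For part 3, use $\omega^2=r/2$ and $\kappa=0$, which gives $\Phi\ge r/2$. ∎

**Proof of Theorem 2.6, upper bound.** Validity is Theorem 2.1, applied conditionally on the first half. Denote empirical versions on that half by a subscript $n$, and put
$$\eta=\sup_{p\in\mathcal F}\max\big\{|\mathrm{cov}_n(p)-\mathrm{cov}(p)|,\ |\mathrm{size}_n(p)-\mathrm{size}(p)|/M\big\}.$$
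We use two standard facts (Wainwright, 2019, Chapter 5). First, the logarithm $H(\delta)$ of the $\delta$-covering number of $\mathcal F$ in the supremum norm is $O(\delta^{-d})$. Second, a class of $[0,1]$-valued functions with entropy at most $H$ has expected uniform deviation at most a constant times
$$\inf_{0<\delta<1}\Big\{\delta+n^{-1/2}\int_\delta^1\sqrt{1+H(\tau)}\,d\tau\Big\}.$$
The maps $p\mapsto\inf_Kp$ and $p\mapsto M^{-1}\sum_yp(x,y)$ are $1$-Lipschitz in the supremum norm. So $\mathbb E\eta$ is at most a constant times the rate in the theorem, uniformly in the distribution and in $\mathcal D$.

For $t\in[0,1]$, let $p_t=\min(p+t,1)\in\mathcal F$. Since $(a-t)_+\le(1-t)a$ for $a\in[0,1]$,
$$1-\mathrm{cov}(p_t)\le(1-t)(1-\mathrm{cov}(p)),\qquad\mathrm{size}(p_t)\le\mathrm{size}(p)+Mt.\tag{7}$$
The same holds for the empirical versions. If $\mathrm{cov}(p)\ge1-\alpha$, then $p_t$ with $t=\eta/(\alpha+\eta)$ is empirically feasible. It follows that
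$$\mathrm{size}(\hat p)\le\mathrm{OPT}+3M\eta/\alpha,\qquad1-\mathrm{cov}(\hat p)\le\alpha+\eta.$$

Suppose $k\le n$. Given the first half, the score $U-\inf_K\hat p$ is at most $1$ and has a continuous distribution function $G$. Thus $B=G(\hat t)$ has the Beta law of Lemma A.1. When $\hat t\ge0$, (7) gives
$$1-B=1-\mathrm{cov}(\hat p_{\hat t})\le(1-\hat t)(\alpha+\eta).$$
Hence $\max(\hat t,0)\le(\eta+|B-1+\alpha|)/\alpha$. Calibration adds at most $M\max(\hat t,0)$ to the size. By (5), the size of the procedure is at most
$$\mathrm{OPT}+\frac M\alpha\big(4\,\mathbb E\eta+n^{-1/2}\big).$$
If $k=n+1$, then $\alpha<1/(n+1)$, so this bound exceeds $M$ and holds trivially. ∎

**Proof of Theorem 2.6, lower bound.** We use Assouad's method. Let $\mathcal Y=\{-1,1\}$ and fix an integer $1\le m\le n$. From a grid, choose $m$ disjoint pairs $x_j^+,x_j^-$ such that $c(x_j^+,x_j^-)=h$ and all $2m$ points are at mutual cost at least $h$. This can be done with $h\le\min(\alpha,1-\alpha)$ and $h$ at least a constant times $m^{-1/d}$.

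Put $\gamma=\sqrt{m/n}/8$. For $\theta\in\{-1,1\}^m$, write $\theta(x_j^\pm)=\pm\theta_j$. Under $P_\theta$, the covariate is uniform on the $2m$ points and
$$P_\theta[Y=y\mid X=x]=\tfrac12+\gamma y\,\theta(x).$$
For $p\in\mathcal F$, let $T_j(p)=\sum_yy\,\big(p(x_j^+,y)-p(x_j^-,y)\big)$. Then $|T_j|\le2h$ and
$$\mathrm{size}(p)=2\,\mathrm{cov}(p)-\frac\gamma m\sum_j\theta_jT_j(p).\tag{8}$$

On the support, define $p(x,y)=b+h\,\mathbf 1[y=\theta(x)]$ with $b=1-\alpha-h(\frac12+\gamma)$. This function takes values in $[0,1]$ and is $1$-Lipschitz for $c$, so it extends to a member of $\mathcal F$. It has $\mathrm{cov}(p)=1-\alpha$ and $T_j=2h\theta_j$. Hence, for every $\theta$,
$$\mathrm{OPT}\le2(1-\alpha)-2\gamma h.$$

Now take a procedure valid for all $P_\theta$. By Theorem 2.3 we may replace its output by some $\hat p\in\mathcal F$ with no larger size and $\mathbb E_\theta\,\mathrm{cov}(\hat p)\ge1-\alpha$. The replacement does not use $\theta$.

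If two parameters differ in one coordinate, the Kullback–Leibler divergence between the laws of the $2n$ points is
$$\frac{2n}m\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{32n\gamma^2}m=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|T_j|\le2h$, the average of $\mathbb E_\theta[\theta_jT_j(\hat p)]$ over $\theta$ is at most $h$. By (8), the size averaged over $\theta$ is at least $2(1-\alpha)-\gamma h$. For some $\theta$, the size therefore exceeds $\mathrm{OPT}$ by at least $\gamma h$.

Taking $m=1$ gives order $n^{-1/2}$, and taking $m=n$ gives order $n^{-1/d}$. ∎
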